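# Reaching the Limit of LP Decoding Without Randomness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two subjects meet in this paper: error correction by linear programming, and the explicit construction of subspaces of $\ell_1$. Dwork, McSherry and Talwar proved that for a random Gaussian $m\times n$ matrix with $m=O(n)$, LP decoding corrects any fraction $\rho<\rho^*\approx0.239$ of adversarial errors. They asked whether explicit matrices can approach this threshold.

We show that they can, still with $m=O(n)$ and with the same linear program. Our matrices are built in deterministic polynomial time, and encoding takes $n^{1+o(1)}$ operations. Their entries have average magnitude at most one. If every symbol also suffers noise of size at most $\alpha$, the reconstruction error is at most $2\alpha/(\rho^*-\rho)$ in the Euclidean norm, and even in an $\ell_q$ norm with $q<2$.

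The main step is an explicit matrix with $O(n)$ rows for which the entries of every codeword are nearly $q$-stable in distribution. This also derandomizes the Johnson–Schechtman $(1+\varepsilon)$-embedding of $\ell_q^n$ into $\ell_1^{O(n)}$, for $1<q<2$.

**Keywords:** LP Decoding, Explicit Constructions, Stable Distributions, Privacy

## 1. INTRODUCTION

This paper joins two lines of work. The first, following Candès and Tao [3], asks how many errors $\ell_1$ minimization can correct. The second seeks deterministic replacements for the random subspaces of $\ell_1$ on which such results depend.

A message $x\in\mathbb R^n$ is sent as $Ax\in\mathbb R^m$. An adversary changes a $\rho$ fraction of the symbols at will and moves each of the others by at most $\alpha$. The receiver returns an $x'$ whose encoding is nearest in $\ell_1$ to what arrived. The main theorem of Dwork, McSherry and Talwar [6, Theorem 1] concerns matrices with independent $N(0,1)$ entries. It says that if $\rho<\rho^*\approx0.239$ and $m\ge c(\rho)n$, then with high probability $\|x'-x\|_2=O(\alpha)$ for all messages and all errors. Among their open problems is to find explicit matrices whose threshold approaches, or even exceeds, $\rho^*$.

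We remove the randomness from this theorem. For every $\rho<\rho^*$ we construct, in deterministic polynomial time, a matrix with $O(n)$ rows for which the same decoder has the same guarantee (Theorem 1). The construction gives several further results.

1. The reconstruction error is bounded in $\ell_q$ for some $q<2$, and this norm dominates the Euclidean one.
2. Encoding takes $n^{1+o(1)}$ arithmetic operations, where a dense Gaussian matrix takes order $n^2$.
3. For every rational $q\in(1,2)$, every $r\in[1,q)$ and every $\varepsilon>0$, we get an explicit $(1+\varepsilon)$-embedding of $\ell_q^n$ into $\ell_r^{O(n)}$.
4. We get explicit compressed sensing matrices for every density below $\rho^*$, and explicit LP-decodable codes over alphabets of polynomial size.

There are two limitations. First, our ratio $m/n$ depends on $\rho^*-\rho$ far worse than the cubic dependence in [6]. Second, our matrices are normalized like Gaussian ones in the first moment and not in the second. Each column is close to $N(0,1)$ in earthmover distance, but it has a few large entries. If one rescales so that the entries have mean square one, our bound becomes $\|x'-x\|_q=O(n^{1/q-1/2}\alpha)$. This is what the Gaussian bound implies by Hölder's inequality. Exact recovery for $\alpha=0$ does not depend on the normalization.

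The motivation in [6] was privacy. In the setting of Dinur and Nissim [5], $x$ is a database of bits and the rows of $A$ are queries. A curator is *blatantly non-private* if its answers reveal all but $o(n)$ of the bits. Our result gives one fixed list of $O(n)$ weighted queries that defeats every curator whose answers are accurate to $o(\sqrt n)$ outside a fraction $\rho<\rho^*$. This holds under either normalization.

### Related Work.

The threshold $\rho^*$ has been revisited for random matrices. Karmalkar and Price [16] extend it to sparse messages. Wang, Xu and Tang [20] obtain larger thresholds for the nonconvex $\ell_p$ objective with $p<1$. Both use Gaussian matrices.

For explicit matrices of constant rate, the closest result we know is that of Berinde, Gilbert, Indyk, Karloff and Strauss [1]. Combined with the lossless expanders of [4], it gives LP decoding from a small constant fraction of errors, determined by the expander. Guruswami, Manohar and Mosheiff [10] give explicit $\ell_p$ analogues for $p$ slightly above $1$. They also show that kernels of sparse random matrices behave much better in $\ell_p$, $p<2$, than in $\ell_2$.

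Approaches through $\ell_2$ lose in the rate, the error fraction or the randomness. Indyk's embedding [13] has $n2^{(\log\log n)^{O(1)}}$ rows. The subspaces of Guruswami, Lee and Razborov [8] are guaranteed to correct a fraction $(\log m)^{-O(\log\log\log m)}$. Guruswami, Lee and Wigderson [9] use a small power of $n$ random bits. The recent explicit restricted isometries of [17] handle sublinear sparsity. An explicit Euclidean subspace of $\ell_1$ with constant rate and constant distortion remains an open problem (see [2]). We know of no earlier explicit family of constant rate whose threshold approaches $\rho^*$.

Our proof borrows several ideas. Johnson and Schechtman [14] embedded $\ell_q^n$ into $\ell_1^{O(n)}$ at random, using approximations to stable variables. Pisier [19] approached such embeddings through the series representation of LePage, Woodroofe and Zinn [18], and our rows are a discrete form of that series. Kane, Nelson and Woodruff [15] showed that bounded independence suffices for stable sums, which leads to polynomially many rows. Combining incoherent bases with expanding graphs comes from [13, 8], and our signs are Gold sequences [7]. We reuse seeds with an unbalanced version of the generator of Impagliazzo, Nisan and Wigderson [12]. The passage from the distribution of $Az$ to decoding is from [6].

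## 2. NOTATION AND PRELIMINARIES

Logarithms are to base $2$, except for $\ln$. We write $w_I$ for the vector that agrees with $w$ on $I$ and is zero elsewhere. As in [6], a vector $e\in\mathbb R^m$ is *$(\rho,\alpha)$-small* if at most $\rho m$ of its entries exceed $\alpha$ in magnitude.

We identify a vector with the random variable given by a uniformly chosen entry. The *earthmover distance* $d_{EM}(X,X')$ is the infimum of $E|X-X'|$ over all couplings. Convergence in $d_{EM}$ follows from convergence in distribution together with either uniform integrability or convergence of the first absolute moments.

For $1<q\le2$, let $Z_q$ be the symmetric stable variable with characteristic function $\exp(-|s|^q/2)$. Thus $g=Z_2$ is a standard Gaussian.

### 2.1 LP Decoding

Given $y'=Ax+e$, LP decoding returns any minimizer $x'$ of $\|y'-Ax'\|_1$. Put $z=x'-x$, so that $\|e-Az\|_1\le\|e\|_1$. Applying the triangle inequality on a set $I$ and on its complement gives, as in [6],
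$$\|Az\|_1-2\|(Az)_I\|_1\le2\|e_{I^c}\|_1\qquad\text{for every }I\subseteq[m].\tag{1}$$

### 2.2 Expanders

We use two published constructions. In both, $C_0\ge 1$ is an absolute constant.

**Fact A** (Capalbo, Reingold, Vadhan and Wigderson [4, Section 7]). *For integers $1\le\tau\le\ell$ and $\eta\in(0,1/2)$, there is a bipartite multigraph with $2^\ell$ left vertices, $M_0=2^{\ell-\tau}$ right vertices, and left degree $D=2^d$, where $d\le C_0\log^3(2\tau/\eta)$. Every left set $S$ with $|S|\le\eta M_0/(C_0D)$ has at least $(1-\eta)D|S|$ neighbors. Each neighbor of a left vertex is computable in time $\mathrm{poly}(\ell,\log(1/\eta))$.*

**Fact B** (see [11, Section 8]). *For every power of two $N$ and every $\lambda\in(0,1/2]$, one can construct in time $\mathrm{poly}(N,1/\lambda)$ a regular multigraph on $N$ vertices whose degree is a power of two at most $\lambda^{-C_0}$, with the following property. For a uniformly random directed edge $(P,P')$ and all complex functions $f,f'$,*
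$$\big|E[f(P)f'(P')]-Ef\cdot Ef'\big|\le\lambda\big(E|f|^2\,E|f'|^2\big)^{1/2}.$$

For Fact B, take a power of the Margulis–Gabber–Galil graph. When $\log N$ is odd, tensor it with the complete graph with loops on two vertices.

## 3. LP DECODING: AN EXPLICIT MATRIX

This section proves the main result.

**Theorem 1.** *For every $\rho\in(0,\rho^*)$ there are constants $c_1$ and $q\in(1,2)$ for which the following holds. Given $n$ and $m\ge c_1n$, a deterministic algorithm outputs in time $\mathrm{poly}(m)$ a rational $m\times n$ matrix $A$, each of whose columns has mean absolute entry at most $1$. For every $x$ and every $(\rho,\alpha)$-small $e$, every output $x'$ of LP decoding on $Ax+e$ satisfies*
$$\|x'-x\|_2\le\|x'-x\|_q\le\frac{2\alpha}{\rho^*-\rho}.$$

We begin with the constant $\rho^*$. Let $X^*$ be the decreasing rearrangement of $|X|$ on $(0,1)$, and define the *margin*
$$\delta_\rho(X)=\int_\rho^1X^*-\int_0^\rho X^*.$$
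For $w\in\mathbb R^m$ and $|I|\le\rho m$,
$$\|w\|_1-2\|w_I\|_1\ge m\,\delta_\rho(w).\tag{2}$$
Equality holds if $\rho m$ is an integer and $I$ indexes the $\rho m$ entries of largest magnitude.

**Lemma 2.** *Let $\rho^*=\Pr[|g|>\sqrt{2\ln2}]\approx0.239$.*

*(a) $|\delta_\rho(X)-\delta_\rho(X')|\le d_{EM}(X,X')$.*

*(b) $\delta_\rho(g)\ge2(\rho^*-\rho)$ for $\rho\le\rho^*$, and $\delta_\rho(g)<0$ for $\rho>\rho^*$.*

*(c) $d_{EM}(Z_q,g)\to0$ as $q\to2$.*

*Proof.* Part (a) follows from $\int_0^1|X^*-X'^*|=d_{EM}(|X|,|X'|)\le d_{EM}(X,X')$.

For (b), note that $E[|g|;\,|g|>y]=e^{-y^2/2}E|g|$. Hence $\delta_{\rho^*}(g)=0$, so $\rho^*$ is the constant of [6]. It follows that $\delta_\rho(g)=2\int_\rho^{\rho^*}g^*$. The function $g^*$ is positive, and it exceeds $1$ on $(0,\rho^*]$.

For (c), the characteristic functions converge. So do the moments $E|Z_q|=\frac2\pi\int_0^\infty(1-e^{-s^q/2})s^{-2}\,ds$, since for $q\ge3/2$ the integrand is at most $\min(s^{-1/2},s^{-2})$. ∎

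It is therefore enough to make every codeword look like a multiple of $Z_q$.

**Theorem 3.** *Fix a rational $q\in(1,2)$. There is a constant $B=B(q)$, and for each $\varepsilon\in(0,1)$ a constant $C=C(q,\varepsilon)$, for which the following holds. Given $n$ and $m\ge Cn$, a deterministic algorithm outputs in time $\mathrm{poly}(m)$ a rational $m\times n$ matrix $A$ such that, whenever $\|z\|_q=1$,*
$$d_{EM}(Az,Z_q)\le\varepsilon\qquad\text{and}\qquad\Pr_i\big[|(Az)_i|>y\big]\le By^{-q}\ \text{ for all }y>0.$$
*After this preprocessing, $Ax$ can be computed with $O(m)+n^{1+o(1)}$ arithmetic operations.*

Here is the idea. A stable variable is a sum of rare jumps with random signs. Each row of $A$ will be a sum of terms, and each term gives a jump of a prescribed size to all coordinates in a set, called a cell. Lossless expansion ensures that the large jumps in $\langle\text{row},z\rangle$ rarely share a cell. The signs make the small jumps cancel.

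The difficulty is to make about $\log n$ scales of jumps nearly independent with only $O(n)$ rows. Orthogonal signs would need at least $n$ seeds at every scale. Because $q<2$, we can use polynomially fewer sign patterns than the cell has elements. This saving grows with the cell size, and it pays for the independence.

Throughout Sections 3.1–3.3, $n$ and $R\ge4$ are powers of two. The accuracy parameter $R$ will be a constant. We set
$$\gamma=\tfrac14\big(\tfrac1q-\tfrac12\big)\in\big(0,\tfrac18\big).$$

### 3.1 Cells and signs

A *scale* is a power of two $k$ with $1\le k\le R^2n$. To it we attach
$$K=\max(1,n/k),\qquad\Lambda=\Lambda(K)=2^{\lceil C_1\log^3(R\log4K)\rceil},$$
where $C_1$ is a large absolute constant. Then $\Lambda\ge R^2$. For fixed $R$, we have $\log^2\Lambda=o(\log K)$ as $K\to\infty$.

**Lemma 4.** *For fixed $R$ and each scale $k$, one can construct in time $\mathrm{poly}(n)$ powers of two $D,M,\Delta$ and a list of $M$ subsets of $[n]$, called cells, such that:*

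*(a) each $j\in[n]$ lies in exactly $D$ cells, and each cell has at most $\Delta$ elements;*

*(b) each $S\subseteq[n]$ with $|S|\le k$ meets at least $(1-1/R)D|S|$ cells;*

*(c) $Dk\le M\le2\Lambda k$, $\ M\Delta\le2\Lambda n$, and $\Delta\ge\max(2,K/\Lambda)$.*

*Proof.* If $K\le\Lambda$, take the $n$ singletons and add empty cells until there are $M=\max(n,k)$. All the claims hold with $D=1$ and $\Delta=2$.

Otherwise, apply Fact A with $2^\ell=n$, $2^\tau=K/\Lambda$ and $\eta=1/R$. Then $M_0=\Lambda k$. For large $C_1$ we have $C_0DR\le\Lambda$, so all sets of size at most $k$ expand. Since $D\le M_0$, any repeated edge can be redirected to a right vertex not yet adjacent to its left endpoint. This shrinks no neighborhood.

Put $\Delta=nD/M_0=KD/\Lambda$. Split the neighborhood of each right vertex into as few sets of size at most $\Delta$ as possible. This preserves expansion and produces at most $M_0+nD/\Delta=2M_0$ sets. Add empty cells until $M=2M_0$. Part (c) follows from $D\le\Lambda$ and $K\ge2\Lambda$. ∎

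**Lemma 5.** *Let $\Delta\ge2$ and $T\le\Delta^\gamma$ be powers of two. There is an explicit random vector $\sigma\in\{\pm1\}^\Delta$, defined on a uniform sample space of size $2\Delta/T$ and distributed like $-\sigma$, with the following property. Every $c\in\mathbb R^\Delta$ can be written as $c'+c''$, where*
$$E\langle\sigma,c'\rangle^2\le3\|c\|_2^2,\qquad E\langle\sigma,c''\rangle^2\le\Delta^{-2\gamma}\|c\|_q^2.$$
*If $T=1$, one may take $c''=0$.*

*Proof.* Let $Q=\Delta/T$, so that $Q\ge\Delta^{3/4}\ge T$. Label the coordinates by pairs $(a,b)$, where $a\in\mathbb F_Q$ and $b$ ranges over a fixed set of $T$ elements of $\mathbb F_Q$. For a uniform $\omega\in\mathbb F_Q$ and an independent uniform sign $\sigma_0$, put
$$\sigma_{a,b}=\sigma_0(-1)^{\mathrm{Tr}(a\omega+b\omega^3)}.$$
Coordinates with the same $b$ are orthonormal. This settles the case $T=1$. By Cauchy–Schwarz over $b$, it also gives $E\langle\sigma,w\rangle^2\le T\|w\|_2^2$ for every $w$.

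Coordinates with different $b$ have correlation at most $2/\sqrt Q$ in magnitude. Indeed, for $b\ne0$, expand the square of $\sum_\omega(-1)^{\mathrm{Tr}(a\omega+b\omega^3)}$ over pairs $(\omega,\omega+y)$. The sum over $\omega$ vanishes unless $by+b^2y^4=0$, so the square is at most $4Q$.

Let $c'$ keep the $h=\lfloor\sqrt Q\rfloor$ entries of $c$ of largest magnitude, and let $c''=c-c'$. Then
$$E\langle\sigma,c'\rangle^2\le(1+2h/\sqrt Q)\|c'\|_2^2\le3\|c\|_2^2.$$
Also $\|c''\|_\infty\le(h+1)^{-1/q}\|c\|_q$, and hence
$$E\langle\sigma,c''\rangle^2\le T\|c''\|_\infty^{2-q}\|c\|_q^q\le TQ^{-4\gamma}\|c\|_q^2\le\Delta^{-2\gamma}\|c\|_q^2.\qquad∎$$

### 3.2 The matrix

**Terms.** Assign to scale $k$ the interval $(R/k,\,2R/k]$. These intervals partition $(1/(Rn),\,2R]$. Cut the interval of scale $k$ into pieces of length $D/M$. By Lemma 4(c), the number of pieces is a power of two
$$N_k=\frac{RM}{kD}\in[R,\,2R\Lambda].$$
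Each piece $t$ is a *term*. Write $\pi_t=D/M$ for its length, $v_t$ for its right endpoint, and $u_t=v_t^{-1/q}$ for its *weight*. Since $\pi_t\le1/k$,
$$\pi_t\le v/R\qquad\text{for every point }v\text{ of the piece }t.\tag{3}$$

Fix $K_0=K_0(q,R)\ge1$ so large that, with $K$ ranging over powers of two,
$$\sum_{K>K_0}2R\Lambda(K)\big(\Lambda(K)/K\big)^\gamma\le\frac1R.\tag{4}$$
At scales with $K\le K_0$, put $T=1$. At the other scales, let $T$ be the largest power of two not exceeding $\Delta^\gamma$.

A *seed* of the term $t$ consists of a cell at its scale and a point in the sample space of Lemma 5. It defines a vector $\xi_t\in\{0,\pm1\}^n$ supported on the cell, whose nonzero entries, in order, are the first entries of $\sigma$. The term has $2M\Delta/T\le4\Lambda n/T$ seeds. Under a uniform seed, $\xi_t$ is symmetric and each of its coordinates is nonzero with probability $\pi_t$.

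**Sharing seeds.** Give scale $k$ the rank $p=1+\log(R^2n/k)$. Encode the ranks by a prefix-free binary code in which $p$ has length at most $2\log p+1$. The address of a term is the codeword of its rank, followed by $\log N_k$ bits naming its piece. The addresses are the leaves of a binary tree. Since $p\le1+2\log R+\log K$, a term at scale $k$ has depth $O(\log\Lambda(K))$.

We define a seed set for each node, working up from the leaves. Every seed set has size a power of two.

* A node with one child has the same seeds as that child.
* For a node of depth $h\ge0$ with two children, let $N$ be the size of the larger of their seed sets. Its seeds are the directed edges $(P,P')$ of the graph in Fact B with $\lambda=4^{-h}/R$. It passes $P$ to one child and $P'$ to the other, each reduced modulo the size of that child's seed set.

A uniform seed at the root induces a uniform seed at every node. **The matrix $A_R$ has one row for each seed of the root, namely $\sum_tu_t\xi_t$.**

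**Lemma 6.** *The matrix $A_R$ has at most $C'n$ rows, where $C'$ depends only on $q$ and $R$. Moreover, let each $f_t$ be a function of the seed of term $t$, and let the root seed be uniform.*

*(a) If the $f_t$ are complex with $|f_t|\le1$, then $|E\prod_tf_t-\prod_tEf_t|\le2/R$.*

*(b) If the $f_t$ are real with mean zero, then $E(\sum_tf_t)^2\le2\sum_tEf_t^2$.*

*Proof.* Descend from the root, always to a child with the most seeds. Suppose we reach a term with parameter $K$ at depth $h=O(\log\Lambda)$. The number of rows is the number of seeds of this term times the degrees of the graphs along the path. It is therefore at most
$$\frac{4\Lambda n}{T}\,(R4^h)^{C_0h}\le n\cdot\frac{2^{O(\log^2\Lambda)}}{T}.$$
For $K>K_0$ we have $T>\frac12(K/\Lambda)^\gamma$. As $\log^2\Lambda=o(\log K)$, the factor multiplying $n$ is bounded over all $K$.

For (a), consider the product over the leaves below a node with two children. By Fact B, factoring its expectation between the children costs at most that node's $\lambda$. By induction the total error is at most $\sum_h2^h4^{-h}/R=2/R$.

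For (b), let $F$ and $F'$ be the sums below the two children. They have mean zero, so Fact B gives $E(F+F')^2\le(1+\lambda)(EF^2+EF'^2)$. Along any path these factors multiply to at most $\exp(4/(3R))\le2$. ∎

### 3.3 The distribution of a codeword

Fix $z$ with $\|z\|_q=1$, and let $Y=\sum_tu_t\langle\xi_t,z\rangle$ be a uniformly random entry of $A_Rz$. All bounds below are uniform in $n$ and $z$, so no net argument is needed.

Let $\nu$ be the finite measure on $(0,\infty)$ that puts mass $\pi_t$ at $u_t|z_j|$, for every term $t$ and every $j$ with $z_j\ne0$. It records the expected number of jumps of each size. Put $H(y)=\nu((y,\infty))$.

**Lemma 7.** *For all $y>0$, $H(y)\le y^{-q}$. If $y^{-q}\le2R$, then also $H(y)\ge(1-1/R)y^{-q}-1/R$.*

*Proof.* Put $b_j=|z_j|^q/y^q$, so that $\sum_jb_j=y^{-q}$. Coordinate $j$ contributes to $H(y)$ the total length of the pieces with $v_t<b_j$. This is at most $b_j$.

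If $y^{-q}\le2R$, then $b_j\le2R$. By (3), every point of $(1/(Rn),\,(1-1/R)b_j]$ then lies in a piece with $v_t<b_j$. So the contribution is at least $(1-1/R)b_j-1/(Rn)$. Now sum over $j$. ∎

In particular, for every $\theta>0$,
$$\int_{(0,\theta]}y^2\,d\nu\le\int_0^\theta2yH(y)\,dy\le\frac{2\theta^{2-q}}{2-q}.\tag{5}$$
Given $\theta$, collect the large jumps by setting
$$S_t=\{j:u_t|z_j|>\theta\},\qquad L_t=u_t\langle\xi_t,z_{S_t}\rangle,\qquad L=\sum_tL_t.$$
We first control the remaining jumps.

**Lemma 8.** *For every $\theta>0$ one can write $Y=L+V+W$, where*
$$EV^2\le\frac{12\,\theta^{2-q}}{2-q},\qquad(E|W|^q)^{1/q}\le\frac1R.$$
*Consequently, $\Pr[|Y|>2\theta]\le\big(2+\frac{12}{2-q}\big)\theta^{-q}$.*

*Proof.* For the term $t$, let $c\in\mathbb R^\Delta$ list the numbers $u_tz_j$ for $j$ in the chosen cell. Replace those with $j\in S_t$ by zero, and pad with zeros. The vector $c$ depends on the cell but not on $\sigma$. Split it by Lemma 5, and put $V_t=\langle\sigma,c'\rangle$ and $W_t=\langle\sigma,c''\rangle$. Let $V=\sum_tV_t$ and $W=\sum_tW_t$.

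Each $V_t$ has mean zero, and $\sum_tEV_t^2\le3\int_{(0,\theta]}y^2\,d\nu$. Lemma 6(b) and (5) give the bound on $V$.

If $K\le K_0$, then $W_t=0$. Otherwise, condition on the cell and bound the $L_q$ norm of $W_t$ by its $L_2$ norm. This gives
$$E|W_t|^q\le\Delta^{-\gamma q}E\|c\|_q^q\le\Delta^{-\gamma q}\pi_tu_t^q\le\Delta^{-\gamma q},$$
where the last step uses (3). A scale has at most $2R\Lambda$ terms, and $\Delta\ge K/\Lambda$. The triangle inequality in $L_q$ and (4) give the bound on $W$.

Finally, $\Pr[L\ne0]\le\sum_t\pi_t|S_t|=H(\theta)\le\theta^{-q}$. Markov's inequality for $V^2$ and $|W|^q$ completes the tail bound. ∎

The large jumps behave like a compound Poisson variable.

**Lemma 9.** *If $0<\theta\le1$ and $R\ge2\theta^{-q}$, then for every real $s$,*
$$\Big|Ee^{\mathrm isL}-\exp\Big(-\int_{(\theta,\infty)}(1-\cos sy)\,d\nu\Big)\Big|\le\frac{8\theta^{-2q}}R.$$

*Proof.* Let $t$ be a term at scale $k$. Since $\|z\|_q=1$ and $v_t>R/k$,
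$$|S_t|\le\theta^{-q}/v_t\le k.$$
Let $X_t$ be the number of elements of $S_t$ in the chosen cell, and put $\mu_t=EX_t=\pi_t|S_t|$. By (3) and Lemma 7,
$$\mu_t\le\theta^{-q}/R,\qquad\sum_t\mu_t\le\theta^{-q}.$$
Lemma 4(b) gives $\Pr[X_t\ge1]\ge(1-1/R)\mu_t$. Hence
$$E[X_t;\,X_t\ge2]\le2E(X_t-1)_+=2\big(\mu_t-\Pr[X_t\ge1]\big)\le2\mu_t/R.$$

By symmetry, $Ee^{\mathrm isL_t}=1-p_t$, where $p_t=E(1-\cos sL_t)\le2\mu_t\le1$. Compare $1-\cos sL_t$ with the sum of $1-\cos(su_tz_j)$ over the elements $j$ of $S_t$ in the chosen cell. The two agree when $X_t\le1$, and otherwise they differ by at most $2X_t$. Taking expectations and summing over $t$,
$$\Big|\sum_tp_t-\int_{(\theta,\infty)}(1-\cos sy)\,d\nu\Big|\le\frac{4\theta^{-q}}R.$$
In addition,
$$\Big|\prod_t(1-p_t)-e^{-\sum_tp_t}\Big|\le\frac12\sum_tp_t^2\le\frac{2\theta^{-2q}}R,$$
and Lemma 6(a) gives $|Ee^{\mathrm isL}-\prod_t(1-p_t)|\le2/R$. Since $e^{-y}$ is $1$-Lipschitz on $[0,\infty)$, adding the three errors proves the claim. ∎

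Let $\kappa=\int_0^\infty y^{-q}\sin y\,dy=q\int_0^\infty(1-\cos y)y^{-q-1}\,dy$. This is finite and positive.

**Lemma 10.** *As $R\to\infty$, $d_{EM}\big(Y,(2\kappa)^{1/q}Z_q\big)\to0$, uniformly in $n$ and $z$.*

*Proof.* It suffices to prove convergence along an arbitrary sequence of triples $(R,n,z)$ with $R\to\infty$ and $\|z\|_q=1$. Fix $s$. By Lemma 7, $H(y)\to y^{-q}$ for each $y$, and $H(y)\le y^{-q}$ throughout. The function $\min(s^2y,|s|)\,y^{-q}$ is integrable because $1<q<2$. Dominated convergence gives
$$\int(1-\cos sy)\,d\nu=\int_0^\infty s\sin(sy)H(y)\,dy\longrightarrow\kappa|s|^q.$$

Fix $\theta\in(0,1]$. For large $R$, Lemmas 8 and 9 and inequality (5) give
$$\Big|Ee^{\mathrm isY}-e^{-\int(1-\cos sy)\,d\nu}\Big|\le|s|\sqrt{\frac{12\theta^{2-q}}{2-q}}+\frac{|s|}R+\frac{8\theta^{-2q}}R+\frac{s^2\theta^{2-q}}{2-q}.$$
Let $R\to\infty$ and then $\theta\to0$. We obtain $Ee^{\mathrm isY}\to e^{-\kappa|s|^q}$, so $Y$ converges in distribution to $(2\kappa)^{1/q}Z_q$. Since $q>1$, the tail bound of Lemma 8 gives uniform integrability. ∎

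### 3.4 Putting it together

*Proof of Theorem 3.* We may assume that $n$ is a power of two, by rounding it up and deleting the extra columns at the end. We make four choices, each costing at most $\varepsilon/4$ in earthmover distance.

1. By Lemma 10, fix $R=R(q,\varepsilon)$ so that $(2\kappa)^{-1/q}A_Rz$ is within $\varepsilon/4$ of $Z_q$ whenever $\|z\|_q=1$.
2. Replace $(2\kappa)^{-1/q}$ by a fixed rational number sufficiently near it, and within a factor of two. This is possible because Lemma 8 bounds $E|Y|$ in terms of $q$ alone.
3. Round each scaled weight to a rational number, with error at most $\varepsilon/(4n)$ divided by the number of terms. Each entry of the codeword moves by at most $\varepsilon\|z\|_1/(4n)\le\varepsilon/4$.
4. The resulting matrix has $m_0\le C'n$ rows. Stack $\lfloor m/m_0\rfloor$ copies of it and fill the remaining rows with zeros. The cost is at most $(m_0/m)E|Z_q|$, which is at most $\varepsilon/4$ for large $C$.

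The tail bound of Lemma 8 survives these steps, with a constant depending only on $q$.

The numbers $R$ and $K_0$ are constants, and there are $O(\Lambda(n)\log n)=n^{o(1)}$ terms. Every seed set has size $O(n)$. The cells, fields, graphs and weights are all computable in polynomial time, and hence so is $A$.

To compute $Ax$, first tabulate $\langle\xi_t,x\rangle$ for all seeds of a term. This table depends only on the scale. It needs one Walsh–Hadamard transform of length $\Delta/T$ for each cell and each of the $T$ values of $b$. That is $O(M\Delta\log\Delta)=n^{1+o(1)}$ operations per scale. Each of the $m_0$ rows is then a weighted sum of $n^{o(1)}$ table entries. ∎

*Proof of Theorem 1.* Put $\varepsilon_0=(\rho^*-\rho)/2$. By Lemma 2(c), choose a rational $q\in(1,2)$ with $d_{EM}(Z_q,g)\le\varepsilon_0/2$. Apply Theorem 3 with $\varepsilon=\varepsilon_0/2$. Then
$$d_{EM}(Az,g)\le\varepsilon_0\qquad\text{whenever }\|z\|_q=1.\tag{6}$$
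Since $E|g|+\varepsilon_0<1$,
$$\|Az\|_1\le m\|z\|_q\qquad\text{for all }z.\tag{7}$$
Taking $z$ to be a coordinate vector gives the claim about columns. By (2), (6) and Lemma 2(a,b),
$$\|Az\|_1-2\|(Az)_I\|_1\ge(\rho^*-\rho)\,m\,\|z\|_q\qquad\text{for all }z\text{ and all }|I|\le\rho m.\tag{8}$$
Take $z=x'-x$ and $I=\{i:|e_i|>\alpha\}$. By (1), the left side of (8) is at most $2\alpha m$. ∎

The noiseless case deserves its own statement.

**Corollary 11.** *For every $\rho<\rho^*$ there are explicit $O(n)\times n$ matrices for which LP decoding recovers every message exactly from any $\lfloor\rho m\rfloor$ errors.*

### 3.5 Lower Bounds for Privacy

**Theorem 12 (Blatant non-privacy: fixed queries).** *For every $\rho\in(0,\rho^*)$ there is a deterministic polynomial-time attack on databases $x\in\{0,1\}^n$ that asks $O(n)$ nonadaptive linear queries, with weights of average magnitude at most $1$. If all but a $\rho$ fraction of the answers have error at most $\alpha$, the attack recovers all but $(4\alpha/(\rho^*-\rho))^q$ bits, with $q$ as in Theorem 1. If the weights are instead scaled to have mean square $1$, it recovers all but $O((\alpha/\sqrt n)^qn)$ bits.*

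*Proof.* Ask the rows of $A$ with $m=\lceil c_1n\rceil$, decode, and round each coordinate to the nearer bit. Each wrong bit contributes at least $2^{-q}$ to $\|x'-x\|_q^q$, which gives the first bound.

Apply the tail bound of Theorem 3 to a column of $A$. No entry exceeds $(Bm)^{1/q}$ in magnitude, and integrating the tail up to that point shows that the mean square is $O(n^{2/q-1})$. So error $\alpha$ on the rescaled queries amounts to error $O(n^{1/q-1/2}\alpha)$ on the rows of $A$. This gives the second bound. ∎

### 3.6 LP decoding fails beyond $\rho^*$

The negative half of the Gaussian threshold carries over as well.

**Theorem 13.** *Given $\rho<\rho^*<\rho'<1$, the matrix of Theorem 1 can be chosen to have the following further property. For every $x$ and every $z\ne0$, some error vector with at most $\rho'm$ nonzero entries gives $x+z$ a strictly smaller LP objective than $x$.*

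*Proof.* Fix $\rho''\in(\rho^*,\rho')$. In the proof of Theorem 1, decrease $\varepsilon_0$ until $\varepsilon_0<|\delta_{\rho''}(g)|$, and increase $c_1$ until $\lceil\rho''m\rceil\le\rho'm$. Then $\delta_{\rho''}(Az)<0$ for every $z\ne0$. So the set $I$ of the $\lceil\rho''m\rceil$ entries of $Az$ of largest magnitude carries more than half of $\|Az\|_1$. With $e=(Az)_I$, the objective is $\|(Az)_I\|_1$ at $x$ and $\|(Az)_{I^c}\|_1$ at $x+z$. ∎

## 4. EXPLICIT EMBEDDINGS

For $r=1$, the next statement is a deterministic form of the theorem of Johnson and Schechtman [14].

**Theorem 14.** *For every rational $q\in(1,2)$, every $r\in[1,q)$ and every $\varepsilon>0$, one can construct in deterministic polynomial time an $m\times n$ matrix $A$, with $m=O(n)$, such that for all $z$,*
$$(1-\varepsilon)\|z\|_q\le\frac{\|Az\|_r}{(m\,E|Z_q|^r)^{1/r}}\le(1+\varepsilon)\|z\|_q.$$

*Proof.* Apply Theorem 3 with accuracy $\varepsilon'$, and let $\|z\|_q=1$. For $b>0$, the function $\min(|y|,b)^r$ is $rb^{r-1}$-Lipschitz. Together with the tail bound, this gives
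$$\Big|\frac{\|Az\|_r^r}m-E|Z_q|^r\Big|\le rb^{r-1}\varepsilon'+\frac{rB\,b^{r-q}}{q-r}+E\big(|Z_q|^r-b^r\big)_+.$$
The constant $B$ does not depend on $\varepsilon'$, and $E|Z_q|^r$ is finite. Choose $b$ large and then $\varepsilon'$ small. ∎

## 5. COMPRESSED SENSING IMPLICATIONS

In compressed sensing the signal plays the part of the error vector. Given the measurements $Fe$, basis pursuit returns a vector $e'$ of least $\ell_1$ norm with $Fe'=Fe$.

**Corollary 15.** *For every $\rho\in(0,\rho^*)$ there is a $c>0$ such that, for all large $m$, one can construct in deterministic polynomial time a matrix $F$ with $m$ columns and at most $(1-c)m$ rows for which, for every $e\in\mathbb R^m$,*
$$\|e'-e\|_1\le\frac2{\rho^*-\rho}\,\min_{|I|\le\rho m}\|e_{I^c}\|_1.$$

*Proof.* Take $A$ from Theorem 1 with $n=\lfloor m/c_1\rfloor$. By (8) it has rank $n$. Gaussian elimination gives an $(m-n)\times m$ matrix $F$ whose kernel is the range of $A$. Then $e'=e-Az$ for some $z$, and $\|e'\|_1\le\|e\|_1$, so (1) holds. Combine it with (7) and (8). ∎

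## 6. ERROR CORRECTING CODES

The integer codes of [6, Section 6] also become explicit. Take $A$ from Theorem 1 with $m=\lceil c_1n\rceil$. Round each entry to the nearest multiple of $1/P$, where $P=\lceil n/(\rho^*-\rho)\rceil$. For $\|z\|_q=1$, each entry of $Az$ moves by at most $(\rho^*-\rho)/2$. So (6) holds with $\rho^*-\rho$ in place of $\varepsilon_0$, and this still implies (8).

Multiplying by $P$ gives an integer matrix with entries of size $O(n^{1+1/q})$. Integer messages with polynomially bounded entries are thus encoded into $O(n)$ symbols of $O(\log n)$ bits each. LP decoding recovers them exactly from any $\rho$ fraction of errors.

## 7. CONCLUSIONS

Explicit matrices of constant rate approach the Gaussian threshold for LP decoding. We have made no attempt to control $c_1$, and it would be useful to make it polynomial in $1/(\rho^*-\rho)$.

The assumption $q<2$ is essential both in Lemma 5 and in (5). One might hope for an explicit $O(n)\times n$ matrix whose entries have mean square one and which satisfies $\|x'-x\|_2=O(\alpha)$. Such a matrix would solve the Euclidean subspace problem mentioned in the introduction. Indeed, $Az$ is $(\rho,\|Az\|_1/(\rho m))$-small, so taking $x=0$ and $e=Az$ would give $\|z\|_2=O(\|Az\|_1/m)$. On the span of the lower half of the right singular vectors, $\|Az\|_2\le\sqrt{2m}\,\|z\|_2$. The image of that span would have constant rate and constant distortion. We leave this problem open.

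Finally, our matrices use many different magnitudes. We do not know how to derandomize the results of [6] for matrices with $\pm1$ entries.
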